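# Set Cover over Time with Hard Capacities: the Approximation Threshold is $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mihail showed that set cover with requirements and costs evolving over $T$ periods has an $\mathcal H(k)$ approximation, the same as the static problem. We show that this principle fails under hard capacities, where each set is bought at most once and serves at most $k$ units of demand. The static problem still has an $\mathcal H(k)$ approximation. But if assignments of demand are permanent, then for every fixed $k\ge2$ and $\varepsilon>0$ the problem is NP-hard to approximate within $k-\varepsilon$, already for two periods. This is exact, since a factor $k$ is achievable for every $T$.

The reason is that, with two periods, one purchase can be useless without a long chain of others. We use such chains to encode flows with fixed charges. We then construct networks in which it is NP-hard to tell whether every charge can be shared by $k$ units of flow, or almost no charge can be shared at all.

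If demand may instead be reassigned in every period, a factor $\mathcal H(kT)$ is achievable, and a factor $(1-\varepsilon)\ln T$ is NP-hard even for $k=1$. Thus, unless P = NP, neither model has a guarantee that is both logarithmic in $k$ and independent of time.

## 1 Introduction: Time Parameters and Hard Capacities

A planner who knows that demand will rise and prices will fall must decide both what to buy and when. Mihail [15] modeled this as set cover over $T$ periods, and proposed to judge an algorithm against the best factor known for the static problem. When one copy of a set serves at most $k$ units of demand, a direct reduction to set cover gives the factor $\mathcal H(kT)$, where $\mathcal H$ is the harmonic number. Her modified greedy algorithm improves this to $\mathcal H(k)$.

The dependence on $k$ cannot be substantially improved, even for one period [18]. What remains is to ask how far the independence of time extends. Two further constraints appear in the last section of [15]. In its facility location program, equipment has a capacity, and demand stays where it was first routed. In its network design program, an item can be bought only once. We impose both on set cover, and let $k$ be the largest capacity. For one period this is set cover with hard capacities, which has an $\mathcal H(k)$ approximation [7] [19]. So time and hard capacities are each harmless alone. We determine their cost together.

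In Section 2 we define the problem and give a simple factor $k$ algorithm for any number of periods.

In Section 3 we prove the main result: *with permanent assignments, for every fixed $k\ge 2$ and $\varepsilon>0$, a factor $k-\varepsilon$ is NP-hard for $T=2$.* In the hard instances every element has to be covered once and lies in at most two sets, and every set has at most $2k$ elements. The loss is therefore linear in the cardinality of the sets as well.

In Section 4 we allow demand to be reassigned. The logarithm returns, but so does the horizon: for fixed $k$ and growing $T$, the factor $\mathcal H(kT)$ is asymptotically optimal unless P = NP.

The closest earlier lower bounds concern flows with fixed charges, for which reductions from Label Cover are known [4] [6] [11]. Those bounds are stated in terms of the size of the network, and the capacities are unbounded. We know of no earlier bound that is tight in the capacity, and Section 3 gives one for these flows too. Khodaverdian, Weitz, Wu and Yosef [14] prove a threshold of the same form for temporal Steiner networks. There the parameter is the number of demands, each with its own graph, whereas we use two periods for every $k$. Covering with priorities, which act as deadlines, is studied in [5], without a capacity shared among the elements of a set.

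Our proof borrows three tools: the layered product of Dinur, Guruswami, Khot and Regev [9], the agreement soundness of Feige [12] and Moshkovitz [16], and the sparsity of small subgraphs of random regular graphs (see [13]).

## 2 Reduction to Assignment and a factor $k$ Approximation

The problem SET COVER OVER TIME WITH HARD CAPACITIES is defined as follows. There are $n$ elements, sets $S_1,\dots,S_m$, and $T$ periods. Element $i$ requires $r(i,t)$ units of service by time $t$. Set $S_j$ has a positive integer capacity $\mathrm{cap}(j)\le k$, and costs $c(j,t)\ge0$ if bought at time $t$. Let $x(j,t)$ indicate this purchase. For $i\in S_j$, let $y(i,j,t)$ count the units of $i$ newly assigned to $S_j$ at time $t$. The program is:

$$
\begin{aligned}
\min\quad &\sum_{t}\sum_{j}c(j,t)\,x(j,t)\\
\text{subject to}\quad &\sum_{t'\le t}\ \sum_{j:\,i\in S_j}y(i,j,t')\ \ge\ r(i,t) &&\forall i,t &&(1)\\
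&\sum_{t'\le t}\ \sum_{i\in S_j}y(i,j,t')\ \le\ \mathrm{cap}(j)\sum_{t'\le t}x(j,t') &&\forall j,t &&(2)\\
&\sum_t x(j,t)\ \le\ 1 &&\forall j &&(3)\\
&x(j,t),\ y(i,j,t)\in\mathbb N_0 .
\end{aligned}
$$

Following [15], call the $\rho$-th unit of requirement of element $i$ a *line*. Its *deadline* is the first $t$ with $r(i,t)\ge\rho$. After superfluous assignments are dropped, a solution assigns each line to one set that contains its element and is bought by its deadline. At most $\mathrm{cap}(j)$ lines go to $S_j$. Conversely, every such assignment gives a solution.

We recall the guarantee for the greedy algorithm.

**Theorem 1.** [Wolsey [19]]. *Let $\Phi$ be an integer-valued monotone submodular function on a finite set $G$ with nonnegative costs, and let $\Phi(\emptyset)=0$. The greedy algorithm finds a set $Z$ with $\Phi(Z)=\Phi(G)$ whose cost is within a factor $\mathcal H(\max_{e}\Phi(\{e\}))$ of the minimum.*

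Each of the following simplifications of our problem has an $\mathcal H(k)$ approximation.

(a) *One period.* The number of lines that a family of sets can serve is a monotone submodular function of the family, so Theorem 1 applies [7].

(b) *Unlimited copies*, that is, no constraint (3), with requirements in unary. This is ordinary set cover on the lines. A copy of $S_j$ bought at time $t$ covers up to $\mathrm{cap}(j)$ of its lines with deadline at least $t$, and [8] applies. This is the argument of [15].

(c) *Capacities that do not bind*, that is, $\mathrm{cap}(j)=|S_j|$ and all requirements at most one. Run the algorithm of [15] and keep the earliest copy of each set.

For the general problem we let each line pay for a whole set. This is the classical linearization of a fixed charge [3].

> ASSIGNMENT ALGORITHM
>
> set $\hat c(j,t)=\min_{t'\le t}c(j,t')$, $\forall j,t$;
>
> give price $\hat c(j,t)$ to assigning a line with deadline $t$ to $S_j$;
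>
> find an assignment of all lines that respects capacities and has minimum total price;
>
> buy each used set at its cheapest time no later than the earliest deadline assigned to it.

**Theorem 2.** *For every $T$, the ASSIGNMENT ALGORITHM runs in polynomial time and either detects infeasibility or returns a solution of cost at most $k\cdot\mathrm{OPT}$.*

*Proof.* Group the lines by element and deadline. The third step is then a transportation problem, which is feasible exactly when the instance is. Each purchased set costs the price of one of its lines, so the cost is at most the total price. In an optimal solution, a set bought at time $t$ serves at most $k$ lines, each of price at most $c(j,t)$. Hence the minimum total price is at most $k\cdot\mathrm{OPT}$. ∎

## 3 A factor $k-\varepsilon$ Lower Bound for Two Periods

The algorithm above makes no attempt to share a purchase among several lines. To see why sharing can be difficult, suppose that we buy a set early in order to serve an early line. If the set was reserved for late lines, one of them must move. It may displace another early line, which needs another early purchase, and so on. The purchases along this chain are useful only together.

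We first show that such chains express flows with fixed charges. We then build a block in which a light flow shares almost nothing. Finally we connect blocks so that it is NP-hard to tell whether the flow can fill every block it uses, or must be light almost everywhere. Throughout, $k\ge2$ is fixed.

**From flows to covers.** A *toll network* is an acyclic directed multigraph with four kinds of vertices:

- *sources*, of indegree 0 and outdegree 1;
- *sinks*, of indegree 1 and outdegree 0;
- *tolls*, of indegree and outdegree $k$;
- *free* vertices, of arbitrary degrees.

A *routing* is a family of arc-disjoint paths, one from each source, each ending at a sink. Its cost is the number of distinct tolls that it visits.

**Lemma 3.** *From a toll network one can construct in polynomial time an instance of SET COVER OVER TIME WITH HARD CAPACITIES whose optimum is the minimum cost of a routing. The instance has $T=2$, $r(i,1)\le r(i,2)=1$, $c(j,1)\in\{0,1\}$ and $c(j,2)=0$. Its sets have capacity at most $k$ and cardinality at most $2k$, and each element lies in at most two sets.*

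*Proof.* We first reduce the degrees. Replace a free vertex with $p\ge1$ entering arcs and $q\ge1$ leaving arcs by a $p\times q$ grid of free vertices, with rows directed rightwards and columns downwards. Each entering arc feeds the left end of its own row, and each leaving arc starts at the bottom of its own column. Paths through the old vertex can follow their row and then their column, and they remain arc-disjoint. Conversely, contracting the grid turns a new routing into an old one.

Split a free vertex with $p=0$ or $q=0$ into free vertices of degree one. Subdivide every arc between two tolls by a free vertex. The minimum cost is unchanged, and free vertices now have indegree and outdegree at most 2.

The elements are the arcs, and each has one line. Its deadline is 1 if the arc enters a toll, and 2 otherwise. Every vertex $v$ other than a source gives a set, consisting of the arcs incident to $v$. The capacity is 1 for a sink and $\mathrm{outdeg}(v)$ otherwise. Sets of capacity zero are omitted. The set of a toll costs 1 at time 1, and all other costs are zero.

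An assignment sends every arc to its head or its tail. Let $F$ be the set of arcs sent to their heads. Every arc leaving a source must be in $F$, and sinks impose no condition. At a toll or free vertex $v$, the capacity constraint is $\mathrm{in}_F(v)+\mathrm{outdeg}(v)-\mathrm{out}_F(v)\le\mathrm{outdeg}(v)$, that is,

$$\mathrm{in}_F(v)\le \mathrm{out}_F(v).\tag{4}$$

Given a routing, let $F$ be its arc set. Then (4) holds. An unvisited toll is assigned only its leaving arcs. These have deadline 2, so we buy its set at time 2. We buy all other sets at time 1. The cost equals that of the routing.

Given a solution of the covering instance, walk from each source in turn along unused arcs of $F$. By (4) and acyclicity, each walk ends at a sink, so we obtain a routing. Every toll that it visits has been assigned an entering arc, whose deadline is 1. The set of that toll was therefore bought at cost 1. ∎

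**Blocks.** Fix an integer $h\ge3$, and put

$$\alpha=(9h2^k)^{-h},\qquad \eta=\frac{\alpha}{hk}.$$

A *block of width* $D=k\mu$ has a free entrance, a free exit, and $h$ layers of $\mu$ tolls each. Consecutive layers are joined by $k$ perfect matchings, directed forwards, with parallel arcs kept. The entrance sends $k$ parallel arcs to each toll of the first layer. Each toll of the last layer sends $k$ parallel arcs to the exit.

Such a block carries $D$ arc-disjoint paths at cost $hD/k$, or $h/k$ per path. A light flow can be made to pay almost $h$ per path. It is essential that the threshold $\eta$ below does not depend on $D$.

**Lemma 4.** *For every positive multiple $D$ of $k$ there is a block of width $D$ in which any $f\le\eta D$ arc-disjoint paths from entrance to exit visit at least $(h-2)f$ distinct tolls.*

*Proof.* Choose all matchings independently and uniformly. Fix a set $X$ of $s$ tolls, where $1\le s\le\alpha\mu$. At most $ks$ matching arcs have their tails in $X$, and each is named by its tail and its matching. Any $e$ specified ones all have their heads in $X$ with probability at most $(s/\mu)^e$.

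There are at most $(3h\mu/s)^s$ choices of $X$. So the probability that some set of size $s$ spans more than $(1+1/h)s$ arcs is at most

$$\Big(\frac{3h\mu}{s}\Big)^{s}2^{ks}\Big(\frac s\mu\Big)^{(1+1/h)s}=\Big(3h2^k(s/\mu)^{1/h}\Big)^s\le3^{-s}.$$

These probabilities sum to less than 1. Hence there is a block in which every set $X$ of at most $\alpha\mu$ tolls spans at most $(1+1/h)|X|$ arcs.

In this block, let $X$ be the set of tolls visited by the $f$ paths. Then $|X|\le hf\le\alpha\mu$, and $X$ spans at least $(h-1)f$ arcs. Therefore $|X|\ge h(h-1)f/(h+1)\ge(h-2)f$. ∎

**Label Cover.** An instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $A$ satisfies the edge $uv$ if $\pi_{uv}(A(u))=A(v)$. We use the PCP theorem with parallel repetition, in the regular form obtained from [12].

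**Theorem 5.** [1] [2] [17]. *For every $\delta>0$ it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES instances) from those in which no labeling satisfies more than a $\delta$ fraction (NO instances). All vertices of $U$ have the same degree $d_U$, and all vertices of $V$ have the same degree $d_V$. The degrees and alphabet sizes depend only on $\delta$.*

For an integer $b\ge 2$, a *star* is a tuple $(v;u_1,\dots,u_b)$ in which $v\in V$ and the $u_i$ are neighbors of $v$, not necessarily distinct. Let $W$ be the set of stars. For each index $i$ and each $u\in U$, exactly $g=d_Ud_V^{\,b-1}$ stars have $u_i=u$. Thus $|W|=g|U|$.

Given lists $\Lambda(u)\subseteq\Sigma_U$, say that a star *collides* if $\pi_{u_iv}(\Lambda(u_i))$ and $\pi_{u_{i'}v}(\Lambda(u_{i'}))$ intersect for some $i\ne i'$. The following is standard [12] [16].

**Lemma 6.** *In a NO instance, if all lists have size at most $R$, then at most a $b^2R^2\delta$ fraction of the stars collide.*

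*Proof.* Fix $i\ne i'$, and let $\beta$ be the fraction of stars that collide at this pair. Label each $u$ by a random member of its list. Independently, label each $v$ by choosing a random neighbor $u'$ and projecting a random member of $\Lambda(u')$. Use an arbitrary label when a list is empty.

In a uniformly random star, $u_iv$ is a uniform edge and $u_{i'}$ is an independent uniform neighbor of $v$. So the expected fraction of satisfied edges is at least $\beta/R^2$, and $\beta\le R^2\delta$. Sum over the pairs. ∎

**The network.** Choose constants in the following order:

$$L=h-1,\qquad b=\frac{2L}{\eta},\qquad R=\frac{b^{2L}}{\eta},\qquad \delta=\frac1{2L\,b^{L+2}R^2}.$$

Note that $1/\eta$ is an integer. Take an instance of Theorem 5 for this $\delta$.

The network has $h$ *levels* $\ell=0,\dots,L$. The *positions* of level $\ell$ are the members of $P_\ell=U^\ell\times W^{L-\ell}$. The *labels* of level $\ell$ are the members of $\Sigma_U^\ell\times\Sigma_V^{L-\ell}$. Put

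$$D_\ell=bk\,g^\ell,\qquad N=bk\,|W|^L,\qquad\text{so that}\qquad D_\ell|P_\ell|=N\ \text{ for every }\ell.$$

Suppose that $\ell<L$ and that coordinate $\ell+1$ of $p\in P_\ell$ is the star $(v;u_1,\dots,u_b)$. The $i$-th *successor* $p[i]\in P_{\ell+1}$ is obtained by replacing that star with $u_i$. Every position of level $\ell+1$ equals $p[i]$ for exactly $bg$ pairs $(p,i)$.

The network consists of the following parts.

1. For every position $p$ and label $a$ of level $\ell$, there is a block $B(p,a)$ of width $D_\ell$, as in Lemma 4.
2. Every $p\in P_0$ has $D_0$ sources feeding one free vertex. This vertex sends $D_0$ parallel arcs to the entrance of each block $B(p,a)$.
3. For $\ell<L$, each block $B(p,a)$ has $b$ free vertices called *ports*. Its exit sends $D_\ell/b$ parallel arcs to each port.
4. Port $i$ of $B(p,a)$ sends $D_\ell/b$ parallel arcs to the entrance of every block $B(p[i],a')$ such that $a'$ agrees with $a$ outside coordinate $\ell+1$ and $\pi_{u_iv}(a'_{\ell+1})=a_{\ell+1}$.
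5. The exit of every block of level $L$ feeds $D_L$ sinks of its own.

This is a toll network with $N$ sources. Every path of a routing crosses exactly one block of each level.

**Lemma 7.** *For a YES instance there is a routing of cost $h^2N/k$.*

*Proof.* Let $A$ satisfy all edges. Give each position $p$ the label $a(p)$ that has $A(u)$ in a coordinate holding $u$, and $A(v)$ in a coordinate holding a star with center $v$.

Send the $D_0$ units of each $p\in P_0$ into $B(p,a(p))$. At every level, saturate the blocks $B(p,a(p))$. For $\ell<L$, send $D_\ell/b$ units through port $i$ of this block to $B(p[i],a(p[i]))$. The required arcs exist because $A$ satisfies every edge. Each chosen block of level $\ell+1$ receives $bg\cdot D_\ell/b=D_{\ell+1}$ units, so flow is conserved. At level $L$, send the flow to the sinks.

This integral flow decomposes into a routing. At each of the $h$ levels it visits $|P_\ell|\cdot hD_\ell/k=hN/k$ tolls. ∎

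**Lemma 8.** *For a NO instance every routing costs at least $(h-2)^2N$.*

*Proof.* Fix a routing. A block of level $\ell$ is *heavy* if more than $\eta D_\ell$ paths cross it, and *light* otherwise. A *visit* is a pair consisting of a path and a block that it crosses. There are $hN$ visits. We show that at most $2N$ of them are to heavy blocks.

First we bound the traffic at a position. A position of level $\ell$ can be reached from at most $(bg)^\ell$ positions of level 0. Hence its blocks together carry at most

$$(bg)^\ell D_0=b^\ell D_\ell\le b^LD_\ell\tag{5}$$

paths. In particular, every position has at most $b^L/\eta$ heavy blocks.

Call a visit to a heavy block *repeated* if its path crosses another heavy block at a later level. Each path has at most one visit to a heavy block that is not repeated. No visit at level $L$ is repeated. It therefore suffices to show that each level $\ell<L$ has at most $N/L$ repeated visits.

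Fix $\ell<L$. Write a position of this level as $(\kappa,w)$, where $w$ is the star in coordinate $\ell+1$ and $\kappa$ lists the other coordinates. For $u\in U$, write $(\kappa,u)$ for the corresponding position of level $\ell+1$. Define

$$\Lambda_\kappa(u)=\{a'_{\ell+1}:\ B(p',a')\text{ is heavy, and }p'\text{ is }(\kappa,u)\text{ or an iterated successor of it}\}.$$

This is a subset of $\Sigma_U$, and it does not depend on $w$. At most $1+b+\dots+b^{L-\ell-1}\le b^L$ positions $p'$ occur in the definition. So $|\Lambda_\kappa(u)|\le b^{2L}/\eta=R$.

Call $(\kappa,w)$ *bad* if $w$ collides for the lists $\Lambda_\kappa$. By Lemma 6, applied for each $\kappa$, at most $b^2R^2\delta|P_\ell|$ positions are bad. By (5), the number of visits to their blocks is at most

$$b^2R^2\delta\,|P_\ell|\cdot b^LD_\ell=\frac N{2L}.$$

Now let $B(p,a)$ be heavy, where $p=(\kappa,w)$ is not bad and $w=(v;u_1,\dots,u_b)$. Suppose that a path leaves this block through port $i$ and later crosses a heavy block. At level $\ell+1$ the path is at position $(\kappa,u_i)$, with a label $a'$ such that $\pi_{u_iv}(a'_{\ell+1})=a_{\ell+1}$. No later step changes coordinate $\ell+1$ of the label, so $a'_{\ell+1}\in\Lambda_\kappa(u_i)$. It follows that

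$$a_{\ell+1}\in\pi_{u_iv}(\Lambda_\kappa(u_i)).$$

Since $w$ does not collide, this holds for at most one $i$. All repeated visits to $B(p,a)$ thus leave through one port, and there are at most $D_\ell/b$ of them.

Level $\ell$ has at most $N/(\eta D_\ell)$ heavy blocks. So the positions that are not bad account for at most $N/(\eta b)=N/(2L)$ repeated visits. Together with the bad positions this gives $N/L$, as required.

Consequently at least $(h-2)N$ visits are to light blocks. The blocks are disjoint, and by Lemma 4 a light block with $f$ visits contributes at least $(h-2)f$ to the cost. The cost is therefore at least $(h-2)^2N$. ∎

**Theorem 9. Approximation Threshold.** *For every fixed integer $k\ge2$ and every $0<\varepsilon<1$, SET COVER OVER TIME WITH HARD CAPACITIES, with capacities at most $k$, is NP-hard to approximate within $k-\varepsilon$. This holds for $T=2$, under all the restrictions listed in Lemma 3. Thus the factor of Theorem 2 is optimal unless P = NP.*

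*Proof.* Take $h=\lceil4k/\varepsilon\rceil$. Then $L$, $b$, $\delta$, the alphabets, the degrees and all widths $D_\ell$ are constants. The blocks of Lemma 4 can be found by exhaustive search, so the network is built deterministically in polynomial time. Apply Lemma 3.

By Lemmas 7 and 8, the optimum is at most $h^2N/k$ for a YES instance. For a NO instance it is at least $(h-2)^2N$, or there is no solution, which Theorem 2 detects. The ratio of the two bounds is

$$k\Big(1-\frac2h\Big)^2>k-\frac{4k}h\ge k-\varepsilon.\qquad∎$$

A toll can also be viewed as an arc of capacity $k$ and fixed charge 1. Merge the sources into one vertex and the sinks into another. Lemmas 7 and 8 then show that fixed-charge flow of a given value, in acyclic networks with capacities at most $k$, is NP-hard to approximate within $k-\varepsilon$. Linearizing the charges achieves the factor $k$ there as well.

## 4 Reassignment and Open Problems

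The chains of Section 3 rely on permanent assignments. In the problem *with reassignment*, purchases are still permanent and each set is bought at most once, but demand is assigned afresh in each period. Now $y(i,j,t)$ is the whole assignment at time $t$, and (1) and (2) become

$$\sum_{j:\,i\in S_j}y(i,j,t)\ge r(i,t),\qquad\qquad \sum_{i\in S_j}y(i,j,t)\le\mathrm{cap}(j)\sum_{t'\le t}x(j,t').$$

Here the first bound of [15], the factor $\mathcal H(kT)$, carries over. Its dependence on $T$ can no longer be removed.

**Theorem 10.** *The problem with reassignment has an $\mathcal H(kT)$ approximation. When $T$ is part of the input, it is NP-hard to approximate within $(1-\varepsilon)\ln T$ for every fixed $\varepsilon>0$. The hardness holds with unit capacities, sets of at most two elements, nondecreasing requirements and nonincreasing costs.*

*Proof.* For a family $Z$ of pairs $(j,t)$, let $J_t(Z)$ consist of the indices $j$ with $(j,t')\in Z$ for some $t'\le t$. Let $\Phi_t(Z)$ be the largest number of units required at time $t$ that the sets in $J_t(Z)$ can serve.

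As in case (a) of Section 2, this number is monotone and submodular in $J_t(Z)$. Since $J_t$ preserves unions, it is also monotone and submodular in $Z$. The sum $\sum_t\Phi_t$ is at most $kT$ on singletons. Apply Theorem 1 with costs $c(j,t)$, and keep only the earliest purchase of each set.

For the lower bound, take an unweighted set cover instance $A_1,\dots,A_q$ whose union is $\{1,\dots,T\}$. Approximating its optimum within $(1-\varepsilon)\ln T$ is NP-hard [10]. Create elements $a_1,\dots,a_q$ and $e_1,\dots,e_T$. Element $a_j$ requires $|A_j\cap\{1,\dots,t\}|$ units at time $t$. Element $e_t$ requires one unit from time $t$ on. Create the following sets, all of capacity one:

- $\{a_j\}$, of cost 1 at all times;
- $\{a_j,e_t\}$ for each $t\in A_j$, of cost $q+1$ before time $t$ and 0 from then on;
- $\{e_t\}$, of cost $q+1$ up to and including time $t$ and 0 afterwards.

Given a cover $J$, buy $\{a_j\}$ at time 1 for each $j\in J$. Buy each of the other sets if and when it becomes free. At time $t$, choose $j\in J$ with $t\in A_j$. Serve $e_t$ by $\{a_j,e_t\}$, and serve each earlier $e_{t'}$ by its singleton. Serve $a_j$ by its singleton and its earlier pairs, and serve every other $a_{j'}$ by its pairs. This is feasible and costs $|J|$.

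Conversely, consider a solution of cost at most $q$. At time $t$ it must serve $e_t$ by some pair $\{a_j,e_t\}$, where $t\in A_j$. The other pairs containing $a_j$ that are free by then fall one short of its requirement, so $\{a_j\}$ has been bought. Thus the purchased sets $\{a_j\}$ give a cover whose size is at most the cost. If the cost exceeds $q$, the cover by all $q$ sets has the same property. The reduction therefore preserves approximation factors. ∎

We leave two questions open. The first concerns permanent assignments with requirements at most one and sets of cardinality at most $K\ge4$. Unless P = NP, Theorems 2 and 9 place the threshold between $\lfloor K/2\rfloor$ and $K$, and we do not know its value.

The second concerns prices. In our two-period instances they fall to zero. If no price varies by more than a factor $\Delta$, then solving the static problem for all lines and buying everything at time 1 gives the factor $\Delta\,\mathcal H(k)$. It would be useful to know how steeply prices must fall before the threshold becomes linear in $k$.
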